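\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\e{\varepsilon}
\def\Q{\mathcal{Q}}
\def\m{\mathfrak{m}}
\def\Hp{\mathit{Hp}}
\def\KL{\mathrm{KL}}

\newtheorem{observation}{Observation}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Random Coding Attains the Entropy of a Cover up to $o(1)$ for Discrete Memoryless Sources with a Split Letter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
The entropy of a cover is the least entropy of a lossy code with guaranteed accuracy. We study it for blocks of $n$ letters of a finite memoryless source. We assume that the source has a split letter: a letter whose allowed reproductions are divided between two other letters. We show that the Shannon entropy and all R\'enyi entropies of finite positive order are then attained up to $o(1)$ by codes with independent, randomly permuted words. Without the assumption this can fail. The proof rests on a sharp inequality: $M$ points of $\{0,1\}^n$ meet at most a fraction $1-\exp(-M2^{-k})+o(1)$ of the subcubes of codimension $k$, as $k$ and $n-k$ tend to infinity. As applications, we compute the constant term of the entropy of the binary erasure source, and we prove that on the binary erasure channel, between the critical rate and capacity, random codes have the least error probability up to a factor $1+o(1)$.
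\end{abstract}

\textbf{Keywords: } entropy of a cover, R\'enyi entropy, random coding, data compression, erasure channel

\section{Introduction}

The entropy of a cover measures the cost of coding with guaranteed accuracy. Given a probability measure $\mu$ and a cover $\Q$ of the data space, $H(\mu;\Q)$ is the least entropy of a partition each of whose cells lies in a member of $\Q$. \'Smieja and Tabor (2012) proved that partitions may be replaced here by divisions of $\mu$ into submeasures. \'Smieja (2013) extended this weighted approach to a class of entropy functions containing those of Shannon, R\'enyi and Tsallis. In terms of coding, these results say that a random encoder gains nothing. They leave open the choice of the codebook, and with it the value of the entropy.

The basic case is that of $n$ independent letters, covered by balls of an additive distortion. The Shannon entropy then grows linearly in $n$, with a rate given by rate-distortion theory (see Posner and Rodemich (1971), McEliece and Posner (1971)). Zhang, Yang and Wei (1997) bounded the next term, of order $\ln n$, and Fan (2026) determined its coefficient under regularity conditions. For fixed-length codes see Kostina and Verd\'u (2012) and Tan (2026).

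At the constant term a new difficulty appears. Lower bounds obtained by counting allow the balls to be disjoint, so that balls of total measure $t$ might cover $\min(t,1)$. Independent random balls cover only about $1-e^{-t}$. To find the constant one has to decide whether a carefully designed code can avoid these overlaps. The same gap occurs in channel coding (Moulin 2017). Even for the binary erasure channel, the bounds of Elias (1955) on the error probability above the critical rate differ by a constant factor, and the expansion of Polyanskiy, Poor and Verd\'u (2010) for the logarithm of the code size ends with $O(1)$.

In this paper we close the gap for finite sources with a \emph{split letter}. This is a letter $a$ whose allowed reproductions are divided between two other letters $a_0,a_1$, with the same distortions up to additive constants. We define a Poisson form $\Hp_\alpha$ of the entropy, in which the words are drawn independently and only the frequencies of their letters may be designed. Our main result (Theorem \ref{main}) says that for such sources the cover $\Q_n$ by balls satisfies
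$$
H_\alpha(\mu^n;\Q_n)=\Hp_\alpha(\mu^n;\Q_n)+o(1)
$$
for every R\'enyi order $\alpha\in(0,\infty)$, including the Shannon case $\alpha=1$. If the source is also symmetric, the right side is an explicit integral.

The simplest example is the cover of $\{0,1,*\}$ by $\{0,*\}$ and $\{1,*\}$, where $*$ has probability $p\in(0,1)$ and the other two letters are equally likely. For its $n$-th power we obtain
$$
H_1(\mu^n;\Q_n)=n(1-p)\ln 2+\tfrac12\ln\big(2\pi e\,np(1-p)\big)-0.9437\ldots+o(1).
$$
We also close both gaps mentioned above for the binary erasure channel (Theorem \ref{bec}). Some assumption on the source is necessary: for erasure sources over large prime fields, linear codes beat all Poisson codes by almost one nat or more (Example \ref{linear}). A split letter requires some reproductions to be forbidden, so plain Hamming distortion is not covered.

The main tool is a lower bound for the probability that a random subcube misses an arbitrary code (Theorem \ref{cube}). Product bounds of this kind usually come from positive correlation, as in Harris (1960), or from Gaussian convexity, as in \v{S}id\'ak (1967) and Mulgund (2026). Here the events can be negatively correlated. We use a selection effect, close in spirit to the positivity principle of Talagrand (2003). Words which have passed many tests of the form ``this coordinate is $0$'' must have at least about as many common zeros as independent words. At a common zero they all fail a test of the form ``this coordinate is $1$''.

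\section{Poisson approach to entropy}

In this section we define the two forms of the entropy and the condition under which we compare them. Entropies are measured in nats.

A \emph{source} consists of finite sets $X$ and $Y$, a probability measure $\mu$ on $X$ with full support, a number $D>0$ and a distortion $d:X\times Y\to[0,\infty]$ such that $\min_y d(x,y)=0$ for every $x$. The value $\infty$ marks a forbidden reproduction. The error-control family $\Q_n$ consists of the balls
$$
B(c):=\Big\{x\in X^n:\sum_{j=1}^n d(x_j,c_j)\leq nD\Big\},\qquad c\in Y^n.
$$
The powers of a finite cover $\Q$ are a special case. One takes $Y=\Q$ and puts $d(x,Q)=0$ for $x\in Q$ and $d(x,Q)=\infty$ otherwise.

For a probability density $\rho$ we write
$$
h_1(\rho):=-\int\rho\ln\rho,\qquad h_\alpha(\rho):=\frac{1}{1-\alpha}\ln\int\rho^\alpha\quad(\alpha\neq1).
$$
The same formulas with sums define $h_\alpha$ for probability vectors. Applied to a random variable, $h_\alpha$ refers to its density, and $H$ denotes the Shannon entropy of a discrete variable.

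\begin{definition}
Let $\alpha\in(0,\infty)$. The entropy $H_\alpha(\mu^n;\Q_n)$ is the minimum of $h_\alpha\big((\mu^n(A_i))_i\big)$ over all partitions $(A_i)$ of $X^n$ into subsets of balls.
\end{definition}

The Tsallis entropy of the cover equals $(e^{(1-\alpha)H_\alpha}-1)/(1-\alpha)$, so we do not treat it separately.

Next we describe the divisions of $\mu^n$ produced by random codebooks. As in Li and El Gamal (2018), it is convenient to let the words arrive in continuous time.

\begin{definition}
Let $\pi=(\pi_s)_{s>0}$ be a measurable family of measures on $Y^n$, each of mass at most $1$ and invariant under permutations of the coordinates. We put
$$
\lambda_s(x):=\pi_s\{c:x\in B(c)\},\qquad \Lambda_s(x):=\int_0^s\lambda_r(x)\,dr.
$$
We call $\pi$ a \emph{Poisson code} if $\Lambda_s(x)\to\infty$ as $s\to\infty$ for every $x$. It divides $\mu^n$ into the submeasures
$$
\m_s(x):=\mu^n(x)\lambda_s(x)e^{-\Lambda_s(x)},\qquad \int_0^\infty\m_s\,ds=\mu^n.
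$$
Their masses $\rho_\pi(s):=\m_s(X^n)\leq 1$ form a probability density. The \emph{Poisson entropy} is
$$
\Hp_\alpha(\mu^n;\Q_n):=\inf\{h_\alpha(\rho_\pi):\pi\text{ is a Poisson code}\}.
$$
\end{definition}

If words arrive according to a Poisson process of intensity $\pi_s\,ds$, then $\rho_\pi$ is the density of the time at which a random point of the source is first covered. Such a code contains no arrangement of the words relative to each other.

\begin{definition}
A letter $a\in X$ is \emph{split} if there are two other letters $a_0,a_1\in X$, a map $b:Y\to\{0,1\}$ and constants $e_0,e_1\in\R$ such that, for $i=0,1$,
$$
d(a_i,y)=\begin{cases}d(a,y)+e_i&\text{if }b(y)=i,\\ \infty&\text{otherwise.}\end{cases}
$$
\end{definition}

The following examples are immediate from the definition.

\begin{observation}\label{obs}
A split letter exists in each of these cases.
\begin{itemize}
\item The source is given by a cover, and the family of sets containing $a$ is the disjoint union of the families containing $a_0$ and $a_1$. This holds for every cover by two overlapping sets, neither of which contains the other.
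\item The source consists of bits with Hamming distortion, each of which is independently marked, with a fixed probability in $(0,1)$, as one that must be reproduced exactly.
\item We start from any source in which some letter has two allowed reproductions, and add suitable letters $a_0,a_1$ of arbitrarily small positive mass.
\end{itemize}
\end{observation}

\section{Poisson bound for subcubes}

This section contains the combinatorial part of the argument. For disjoint sets $J_0,J_1\subset\{1,\ldots,n\}$, the subcube $F(J_0,J_1)$ consists of the binary words equal to $0$ on $J_0$ and to $1$ on $J_1$. Families of words may contain repetitions.

\begin{theo}\label{cube}
For all $\eta,\e\in(0,1)$ there is $N_0$ with the following property. Let $k_0,k_1,m\geq N_0$ and $n=k_0+k_1+m$. Let $(c^i)$ be a finite family in $\{0,1\}^n$, each word of which has at least $k_0+\eta m$ zeros and at least $k_1+\eta m$ ones. Choose disjoint sets $J_0,J_1$ of sizes $k_0,k_1$ uniformly at random, and let $N$ be the number of $i$ with $c^i\in F(J_0,J_1)$. Then
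$$
\Prob(N=0)\geq e^{-\E N}-\e.
$$
\end{theo}

\begin{proof}
We may assume that $t:=\E N\leq t_0:=\ln(1/\e)$. Choose an integer $\ell\geq1$ such that $\theta:=(1-\eta/2)^\ell$ satisfies
$$
e^{-u/(1-\theta)}\geq e^{-u}-\e/2\quad\text{for }u\in[0,t_0],
$$
and put $\xi:=\e/(8\ell)$. Then choose positive integers $r$, $k$ and $N_0\geq\max(\ell,k)$, in this order, so that
\begin{equation}\label{constants}
t_0\eta^{-\ell}\leq\xi r,\qquad e^r(1-\xi/2)^k\leq\xi,\qquad \frac{k}{N_0}\leq\frac{\xi}{2}\Big(\frac\eta2\Big)^r.
\end{equation}

For a nonempty set $I$ of indices, let $k_0+z_I$ be the number of coordinates at which all the words $c^i$, $i\in I$, vanish. We write $z_i$ for $z_{\{i\}}$, so that $\eta m\leq z_i\leq(1-\eta)m$.

We draw $J_0$ first, and then the elements of $J_1$ one by one. For $0\leq j\leq\ell$, \emph{stage $j$} is the moment when $j$ elements of $J_1$ remain to be drawn. At this stage $m+j$ coordinates are free. Let $L_j$ be the set of indices of the words which agree with all the coordinates fixed so far. A word with index $i\in L_j$ has $z_i$ zeros among the free coordinates. Its conditional probability of belonging to the final subcube is therefore
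$$
p_i(j)=\prod_{l=1}^j\Big(1-\frac{z_i}{m+l}\Big),\qquad \eta^j\leq p_i(j)\leq(1-\eta/2)^j.
$$
Consequently
\begin{equation}\label{size}
\E\sum_{i\in L_j}p_i(j)=t,\qquad \E|L_j|\leq t_0\eta^{-\ell}\leq\xi r.
\end{equation}

Fix $j\in\{1,\ldots,\ell\}$. We call a nonempty set $I$ \emph{deficient} if
$$
\frac{z_I}{m+j}<(1-\xi)\prod_{i\in I}\frac{z_i}{m+j}.
$$
We first show that
\begin{equation}\label{deficient}
\Prob(L_j\text{ contains a deficient set})\leq3\xi.
\end{equation}

To do this we reach stage $j$ in a different order, drawing $k$ of the elements of $J_0$ last. Let $L'$ be the set of indices surviving just before these $k$ draws. A nonempty set $I\subset L'$ has $z_I+k$ common zeros among the $m+j+k$ free coordinates. Hence the conditional probability $u_I$ of the event $I\subset L_j$ is zero if $z_I<0$, and otherwise
$$
\Big(\frac{z_I}{m+j}\Big)^k\leq u_I=\prod_{l=1}^k\frac{z_I+l}{m+j+l}\leq\Big(\frac{z_I}{m+j}+\frac km\Big)^k.
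$$
Since $z_i/(m+j)\geq\eta/2$, the last condition in (\ref{constants}) shows that every deficient $I\subset L'$ with $|I|\leq r$ satisfies
$$
u_I\leq(1-\xi/2)^k\prod_{i\in I}\Big(\frac{z_i}{m+j}\Big)^k\leq(1-\xi/2)^k\prod_{i\in I}u_{\{i\}}.
$$
Put $U:=\sum_{i\in L'}u_{\{i\}}$. Summing over $I$, we see that the conditional probability that $L_j$ contains a deficient set of size at most $r$ is at most $(1-\xi/2)^ke^U$. This is at most $\xi$ when $U\leq r$. Moreover $\E U=\E|L_j|$, so by (\ref{size}) each of the events $U>r$ and $|L_j|>r$ has probability at most $\xi$. This proves (\ref{deficient}).

We return to the original order and consider
$$
\Phi_j:=\prod_{i\in L_j}(1-p_i(j))\in[0,1].
$$
Thus $\Phi_0$ is the indicator of the event $N=0$. Let $w$ be the coordinate drawn between stages $j$ and $j-1$, and write $p_i=p_i(j-1)$. Then
\begin{align*}
\Phi_{j-1}&=\prod_{i\in L_j}\big(1-p_i+p_i\mathbf 1[c^i_w=0]\big)\\
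&=\sum_{I\subset L_j}\mathbf 1[c^i_w=0\text{ for all }i\in I]\prod_{i\in I}p_i\prod_{i\in L_j\setminus I}(1-p_i).
\end{align*}
Given stage $j$, the indicator of a nonempty $I$ has mean $z_I/(m+j)$. All the coefficients are nonnegative. So if $L_j$ contains no deficient set, the conditional mean of $\Phi_{j-1}$ is at least
$$
(1-\xi)\prod_{i\in L_j}\Big(1-p_i+p_i\frac{z_i}{m+j}\Big)=(1-\xi)\Phi_j.
$$
By (\ref{deficient}) we get $\E\Phi_{j-1}\geq\E\Phi_j-4\xi$, and hence $\Prob(N=0)\geq\E\Phi_\ell-\e/2$.

Finally, $p_i(\ell)\leq\theta$, and $1-p\geq e^{-p/(1-\theta)}$ for $0\leq p\leq\theta$. Jensen's inequality and (\ref{size}) give
$$
\E\Phi_\ell\geq e^{-t/(1-\theta)}\geq e^{-t}-\e/2,
$$
which completes the proof.
\end{proof}

If the fixed values are random too, no assumption on the words is needed.

\begin{cor}\label{uniform}
Any $M$ points of $\{0,1\}^n$ meet at most a fraction
$$
1-\exp(-M2^{-k})+o(1)
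$$
of the subcubes with $k$ fixed coordinates. The error tends to zero as $\min(k,n-k)\to\infty$, uniformly in $M$ and in the points.
\end{cor}

\begin{proof}
It is enough to treat bounded $t:=M2^{-k}$. Put $m=n-k$. We add one uniformly random vector to all the points, modulo $2$. This does not change the fraction in question.

Let $k_0,k_1$ be the numbers of zeros and ones fixed by a uniformly random subcube. Both tend to infinity in probability. We discard the translated words with fewer than $k_0+m/4$ zeros or fewer than $k_1+m/4$ ones. Given that a translated word lies in the subcube, its $m$ free bits are independent and uniform. So the expected number of discarded words in the subcube is $t\cdot o(1)$. We apply Theorem \ref{cube} to the remaining words, conditionally on the translation and on $k_0$, and conclude by Jensen's inequality.
\end{proof}

The bound is sharp, since $M$ independent uniform points meet on average a fraction $1-(1-2^{-k})^M\geq1-\exp(-M2^{-k})$ of the subcubes.

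\section{Equivalence between classical and Poisson entropy}

We compare the two entropies by proving two inequalities. The first is the random coding argument, and it holds for every source.

\begin{prop}\label{easy}
For all $n$ and $\alpha\in(0,\infty)$ we have
$$
H_\alpha(\mu^n;\Q_n)\leq\Hp_\alpha(\mu^n;\Q_n).
$$
\end{prop}

\begin{proof}
Given a Poisson code, consider the Poisson process on $(0,\infty)\times Y^n$ with intensity $\pi_s\,ds$. Let $U_s$ be the union of the balls which arrive before time $s$. To a point $(s,c)$ of the process we assign the cell $B(c)\setminus U_s$. Almost surely these cells $A_i$ form a partition of $X^n$.

Let $g(u)=u^\alpha$, or $g(u)=-u\ln u$ if $\alpha=1$. By the Mecke formula (Last and Penrose 2017, Theorem 4.1),
$$
\E\sum_ig(\mu^n(A_i))=\int_0^\infty\sum_c\pi_s(c)\,\E g\big(\mu^n(B(c)\setminus U_s)\big)\,ds.
$$
We have $\sum_c\pi_s(c)\E\mu^n(B(c)\setminus U_s)=\rho_\pi(s)$ and $g(0)=0$. By Jensen's inequality the right side is at most $\int g(\rho_\pi)$ for $\alpha\leq1$, and at least $\int g(\rho_\pi)$ for $\alpha>1$. In both cases some realization has entropy at most $h_\alpha(\rho_\pi)$.
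\end{proof}

For the opposite inequality we follow \'Smieja (2013) in ordering the cells by mass and using majorization. We need the following classical integral form.

\medskip
\noindent\textbf{Hardy--Littlewood--P\'olya Theorem.} \emph{Let $\rho,w\geq0$ be integrable on $(0,\infty)$, with $w$ nonincreasing. Let $g:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $g(0)=0$.}
\begin{itemize}
\item \emph{If $g$ is concave and $\int_s^\infty\rho\leq\int_s^\infty w$ for all $s$, then $\int g(\rho)\leq\int g(w)$.}
\item \emph{If $g$ is convex and $\int_0^s\rho\geq\int_0^s w$ for all $s$, then $\int g(\rho)\geq\int g(w)$.}
\end{itemize}

Indeed, if $s$ is the length of the interval $\{w>y\}$, then in the first case $\int\min(\rho,y)\leq ys+\int_s^\infty\rho\leq\int\min(w,y)$. In the second case $\int(\rho-y)_+\geq\int_0^s\rho-ys\geq\int(w-y)_+$. A general $g$ is an increasing limit of nonnegative combinations of these functions. For the Shannon entropy we use
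\begin{equation}\label{gone}
g_1(u):=u\ln(e/u)\ \text{ for }u\leq1,\qquad g_1(u):=1\ \text{ for }u>1.
\end{equation}
Then $\int g_1(\rho)=h_1(\rho)+1$ for every probability density $\rho\leq1$.

Our next aim is to check that the words which matter satisfy the assumptions of Theorem \ref{cube}. From now until the end of this section, $a$ is a split letter and $\alpha$ is fixed.

We call a probability measure $\Gamma$ on $X\times Y$ \emph{admissible} if $\int d\,\mathrm{d}\Gamma\leq D$. Let $I(\Gamma)$ be its mutual information, and let $R(P)$ be the minimum of $I(\Gamma)$ over admissible $\Gamma$ with first marginal $P$. With $\KL$ denoting relative entropy, we put
$$
E(P):=(1-\alpha)R(P)-\alpha\KL(P\|\mu),\qquad E^*:=\sup_PE(P).
$$
For $\alpha<1$ this is, up to normalization, the guessing exponent of Arikan and Merhav (1998).

\begin{prop}\label{interior}
The function $R$ is continuous, and there are $\delta,\eta\in(0,1)$ such that:
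\begin{enumerate}
\item if $\min_xP(x)<\delta$, then $E(P)\leq E^*-\eta$;
\item if $\Gamma$ is admissible, its first marginal $P$ satisfies $\min_xP(x)\geq\delta$, and $\Gamma(\{a\}\times b^{-1}(i))<\eta$ for some $i\in\{0,1\}$, then $I(\Gamma)\geq R(P)+\eta$.
\end{enumerate}
\end{prop}

\begin{proof}
Every $P$ has a coupling of zero distortion. Mixing with it, and using the convexity of $I$ for a fixed first marginal, we get
\begin{equation}\label{repair}
R(P)\leq(1-u)I(\Gamma)+u\ln|Y|
\end{equation}
whenever $\Gamma$ has first marginal $P$ and distortion at most $D/(1-u)$.

The admissible measures form a compact set, so $R$ is lower semicontinuous. Take an optimal channel for $P$, and extend it with zero distortion to the letters of mass zero. After mixing it slightly with a channel of zero distortion, it is admissible for all marginals close to $P$. Hence $R$ is also upper semicontinuous.

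Suppose that $P(x)=0$, and let $P_u$ be the mixture of $P$ with the point mass at $x$, with weights $1-u$ and $u$. We condition on whether the letter equals $x$. The chain rule and (\ref{repair}) give
$$
R(P)-u\ln|Y|\leq R(P_u)\leq R(P)+u\ln(1/u)+O(u).
$$
Also $\KL(P_u\|\mu)=\KL(P\|\mu)-u\ln(1/u)+O(u)$. Therefore
$$
E(P_u)\geq E(P)+\min(\alpha,1)\,u\ln(1/u)-O(u).
$$
So every maximizer of $E$ has full support, and the first claim follows by compactness.

Now let $P$ have full support and let $\Gamma$ be optimal for $P$. Choose $y$ with $\Gamma(a_i,y)>0$. Then $b(y)=i$ and $d(a,y)<\infty$. Suppose that $\Gamma(a,y)=0$, and move a small mass $u$ to $(a,y)$ from a pair $(a,y')$ of positive mass. The joint entropy grows by $u\ln(1/u)+O(u)$. The distortion and the entropy of the second marginal change by $O(u)$, since both $y$ and $y'$ have positive mass. By (\ref{repair}) this contradicts optimality. Thus $\Gamma(\{a\}\times b^{-1}(i))>0$ for $i=0,1$. The second claim follows by compactness, after decreasing $\eta$.
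\end{proof}

Let $T_P$ be the set of words in $X^n$ of type (empirical distribution) $P$, and let $\nu_P$ be the uniform measure on $T_P$. We call $P$ \emph{interior} if $\min_xP(x)\geq\delta$. The \emph{regular part} $B'(c)$ of a ball consists of those $x\in B(c)$ of interior type for which
$$
|\{j:x_j=a,\ b(c_j)=i\}|\geq\eta n\quad\text{for }i=0,1.
$$

We use three standard facts (Csisz\'ar and K\"orner 2011, Chapter 2). There are polynomially many types and joint types. We have $\mu^n(T_P)=e^{-n\KL(P\|\mu)+o(n)}$. If one word is fixed and another is uniform in its type class, then they have a given joint type $\Gamma$ with the right marginals with probability $e^{-nI(\Gamma)+o(n)}$. Here and below the error terms are uniform in the types and the words. Together with Proposition \ref{interior} these facts give
\begin{align}
\nu_P(B(c))&\leq e^{-nR(P)+o(n)}&&\text{for all }P,\label{ball}\\
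\nu_P(B(c)\setminus B'(c))&\leq e^{-nR(P)-n\eta+o(n)}&&\text{for interior }P.\label{irregular}
\end{align}
There is also a permutation invariant probability measure $\pi^0$ on $Y^n$ such that, for every type $P$ and $x\in T_P$,
\begin{equation}\label{backup}
\lambda_P:=\pi^0\{c:x\in B(c)\}\geq e^{-nR(P)-o(n)}.
\end{equation}
To construct it, round the entries of an optimal $\Gamma$ for $P$ down to multiples of $1/n$, and put the rest of each row on a reproduction of zero distortion. The result is an admissible joint type with information $R(P)+o(1)$. Take the uniform measure on the type class of its second marginal, and average over $P$.

\begin{prop}\label{types}
Uniformly over interior types $P$ and finite families $(c^i)$ in $Y^n$,
$$
\nu_P\Big(\bigcup_iB'(c^i)\Big)\leq1-\exp\Big(-\sum_i\nu_P(B(c^i))\Big)+o(1).
$$
\end{prop}

\begin{proof}
Let $x$ have law $\nu_P$. Put $k_0=nP(a_0)$, $k_1=nP(a_1)$ and $m=nP(a)$. Each of these numbers is at least $\delta n$. Let $\bar x$ be obtained from $x$ by replacing $a_0$ and $a_1$ with $a$, and let $S=\{j:\bar x_j=a\}$. Given $\bar x$, the positions $J_0,J_1$ of $a_0,a_1$ in $x$ are uniformly distributed disjoint subsets of $S$ of sizes $k_0,k_1$.

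Write $\hat c$ for the binary word $(b(c_j))_{j\in S}$. By the definition of a split letter, $x\in B'(c)$ if and only if:
\begin{itemize}
\item $\sum_jd(\bar x_j,c_j)+k_0e_0+k_1e_1\leq nD$;
\item $\hat c$ has at least $k_0+\eta n$ zeros and at least $k_1+\eta n$ ones;
\item $\hat c\in F(J_0,J_1)$.
\end{itemize}
The first two conditions depend only on $\bar x$ and $c$. Given $\bar x$, we apply Theorem \ref{cube} to the words which satisfy them. If $N$ is the number of $i$ with $x\in B'(c^i)$, we obtain $\Prob(N=0\mid\bar x)\geq e^{-\E(N\mid\bar x)}-o(1)$. It remains to use Jensen's inequality and $\E N\leq\sum_i\nu_P(B(c^i))$.
\end{proof}

We can now prove the main result.

\begin{theo}\label{main}
If the source has a split letter, then for every $\alpha\in(0,\infty)$
$$
\lim_{n\to\infty}\big(\Hp_\alpha(\mu^n;\Q_n)-H_\alpha(\mu^n;\Q_n)\big)=0.
$$
\end{theo}

\begin{proof}
By Proposition \ref{easy}, it is enough to turn an optimal partition into a Poisson code of almost the same entropy. Let $A_1,\ldots,A_L$ be an optimal partition, with $A_i\subset B(c^i)$ and $v_i:=\mu^n(A_i)$. The order of the cells is chosen below.

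For $0<s\leq L$ let $\beta_s$ be the law of a uniformly random permutation of the coordinates of $c^{\lceil s\rceil}$. For $s>L$ let $\beta_s=0$. Then, for $x\in T_P$,
$$
t_P(s):=\int_0^s\beta_r\{c:x\in B(c)\}\,dr
$$
is the linear interpolation of the sums $\sum_{i\leq s}\nu_P(B(c^i))$ between integer values of $s$. Fix $\e\in(0,1)$.

\medskip
\emph{The case $\alpha>1$.} The constant Poisson code $\pi^0$ has density at least $\mu^n(T_P)\lambda_Pe^{-\lambda_Ps}$ for every $P$. Proposition \ref{easy}, (\ref{backup}) and the continuity of $E$ therefore give $\sum_iv_i^\alpha\geq e^{nE^*-o(n)}$.

Put $A_i'=A_i\cap B'(c^i)$ and $v_i'=\mu^n(A_i')$. For every type $P$,
$$
\sum_i\mu^n\big((A_i\setminus A_i')\cap T_P\big)^\alpha\leq\mu^n(T_P)^\alpha\max_i\nu_P(A_i\setminus A_i')^{\alpha-1}.
$$
The right side is exponentially smaller than $e^{nE^*}$. For interior $P$ this follows from (\ref{irregular}), and for other $P$ from (\ref{ball}) and Proposition \ref{interior}. By Minkowski's inequality,
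\begin{equation}\label{trim}
\sum_i(v_i')^\alpha=(1-o(1))\sum_iv_i^\alpha.
\end{equation}

Order the cells so that $v_i'$ is nonincreasing, and let $v'(s)=v'_{\lceil s\rceil}$, with $v'(s)=0$ for $s>L$. Let $y_P(s)$ be the linear interpolation of $\nu_P(\bigcup_{i\leq s}B'(c^i))$. We have $y_P\leq t_P$. Also $y_P\leq1-e^{-t_P}+o(1)$, by Proposition \ref{types} and concavity. Using the first bound when $t_P\leq\e$ and the second otherwise, we get $(1-\e)y_P\leq1-e^{-t_P}$ for large $n$.

Take $\pi_s=\beta_s$ for $s\leq L$ and $\pi_s=\pi^0$ for $s>L$. Then
$$
\int_0^s\rho_\pi\geq\sum_P\mu^n(T_P)\big(1-e^{-t_P(s)}\big)\geq(1-\e)\int_0^sv'.
$$
The Hardy--Littlewood--P\'olya Theorem gives $\int\rho_\pi^\alpha\geq(1-\e)^\alpha\sum_i(v_i')^\alpha$. Since $\e$ is arbitrary, (\ref{trim}) completes this case.

\medskip
\emph{The case $\alpha\leq1$.} Here even a small uncovered remainder can be costly, so we will also repeat the words at later times.

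Order the cells so that $v_i$ is nonincreasing. Let $V$ be a random variable with density $v(s)=v_{\lceil s\rceil}$ on $(0,L]$. Then $h_\alpha(v)=H_\alpha(\mu^n;\Q_n)$. Let $u_P(s)$ be the linear interpolation of the uncovered fractions $1-\nu_P(\bigcup_{i\leq s}B(c^i))$. It is nonincreasing, and
\begin{equation}\label{tailV}
\sum_P\mu^n(T_P)u_P(s)\leq\Prob(V>s).
\end{equation}

Let $P$ be interior and put $M_P=\lfloor e^{nR(P)+n\eta/2}\rfloor$. Proposition \ref{types}, (\ref{irregular}) and convexity give $u_P(s)\geq e^{-t_P(s)}-o(1)$ for $s\leq M_P$. For small $t_P$ we use $u_P\geq1-t_P$ instead. It follows that, for every fixed $C\geq3$ and all large $n$,
\begin{equation}\label{mult}
u_P(s)\geq e^{-(1+\e)t_P(s)}\quad\text{if }s\leq M_P\text{ and }t_P(s)\leq C.
\end{equation}

Put $z_0=1+4\e$ and $z_l=z_0l^2/\e$ for $l\geq1$. We define
$$
\pi_s:=\frac{1+\e}{z_0}\,\beta_{s/z_0}+\sum_{l\geq1}\frac1{z_l}\,\beta_{s/z_l}+\frac{\e}{z_0}\,\pi^0.
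$$
Its mass is at most $1$, because $\sum l^{-2}<2$. With $\kappa_P:=\e\lambda_P/(2z_0)$, we have on $T_P$
$$
\Lambda_s=(1+\e)t_P(s/z_0)+\sum_{l\geq1}t_P(s/z_l)+2\kappa_Ps.
$$
In particular $\pi$ is a Poisson code.

Let $Z$ be independent of $V$, with values in $\{z_0,z_1,\ldots\}$ and $\Prob(Z\geq z_l)=e^{3-C-l}$ for $l\geq1$. We claim that
\begin{equation}\label{claim}
e^{-\Lambda_s}\leq\E u_P(s/Z)\quad\text{on $T_P$, for interior }P\text{ and }s\leq M_P.
\end{equation}
If $t_P(s/z_0)\leq C$, this follows from (\ref{mult}) and $Z\geq z_0$. Otherwise let $l\geq1$ be the least index with $t_P(s/z_l)\leq1$. Then $\Lambda_s\geq C+l-1$, whereas (\ref{mult}) gives
$$
\E u_P(s/Z)\geq\Prob(Z\geq z_l)\,u_P(s/z_l)\geq e^{3-C-l}e^{-2}.
$$
This proves (\ref{claim}).

In the remaining cases we use only $\Lambda_s\geq2\kappa_Ps$. Put $\zeta_P=e^{-\kappa_PM_P}$ for interior $P$, and $\zeta_P=\mu^n(T_P)$ for other $P$. In the first case $\zeta_P\leq\exp(-e^{n\eta/3})$ for large $n$, by (\ref{backup}). From (\ref{tailV}) and (\ref{claim}) we get
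$$
\int_s^\infty\rho_\pi\leq\Prob(ZV>s)+\sum_P\zeta_Pe^{-\kappa_Ps}=\int_s^\infty\Big(w+\sum_Pw_P\Big),
$$
where $w(s)=\E[Z^{-1}v(s/Z)]$ and $w_P(s)=\zeta_P\kappa_Pe^{-\kappa_Ps}$. All these functions are nonincreasing.

Let $g(u)=u^\alpha$ for $\alpha<1$, and let $g=g_1$ for $\alpha=1$. The Hardy--Littlewood--P\'olya Theorem and the subadditivity of $g$ give
\begin{equation}\label{sum}
\int g(\rho_\pi)\leq\int g(w)+\sum_P\int g(w_P).
\end{equation}
The density $w$ is a mixture of dilations of $v$. We estimate its entropy as in the mixture bounds of \'Smieja and Tabor (2012) and \'Smieja (2013).

Suppose first that $\alpha<1$. Then
$$
\int w^\alpha\leq\Big(\sum_{l\geq0}\Prob(Z=z_l)^\alpha z_l^{1-\alpha}\Big)\int v^\alpha,
$$
and the factor in brackets tends to $z_0^{1-\alpha}$ as $C\to\infty$. By (\ref{ball}),
$$
\int v^\alpha\geq\max_P\Big[\mu^n(T_P)^\alpha\big(\max_i\nu_P(A_i)\big)^{\alpha-1}\Big]\geq e^{nE^*-o(n)}.
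$$
On the other hand $\int w_P^\alpha=\zeta_P^\alpha\kappa_P^{\alpha-1}/\alpha$. This is superexponentially small for interior $P$, and at most $e^{n(E^*-\eta)+o(n)}$ for other $P$. So the last sum in (\ref{sum}) is $o(\int v^\alpha)$.

Now let $\alpha=1$. Then
$$
h_1(w)\leq h_1(v)+\E\ln Z+H(Z),
$$
and $\E\ln Z+H(Z)\to\ln z_0$ as $C\to\infty$. Here $E^*=0$, so every $\zeta_P$ is exponentially small, while $\ln(1/\kappa_P)=O(n)$. Hence the sum of the terms $\int g_1(w_P)=\zeta_P\big(2-\ln(\zeta_P\kappa_P)\big)$ tends to zero.

In both cases we let $n\to\infty$ in (\ref{sum}), and then $C\to\infty$. We obtain
$$
\limsup_{n\to\infty}\big(\Hp_\alpha(\mu^n;\Q_n)-H_\alpha(\mu^n;\Q_n)\big)\leq\ln(1+4\e).
$$
Letting $\e\to0$ completes the proof.
\end{proof}

\section{Applications of the Poisson form of the entropy}

We first show that symmetry removes the infimum from the Poisson entropy. We call a source \emph{symmetric} if a finite group acts on $X$ and on $Y$, transitively on $Y$, and preserves $\mu$ and $d$. For such a source we put
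$$
\lambda(x):=\frac{|\{c:x\in B(c)\}|}{|Y|^n},\qquad \rho_n(s):=\sum_{x\in X^n}\mu^n(x)\lambda(x)e^{-s\lambda(x)}.
$$

\begin{prop}\label{symmetric}
Let $\alpha\in(0,\infty)$. For a symmetric source, $\Hp_\alpha(\mu^n;\Q_n)=h_\alpha(\rho_n)$. If the source also has a split letter, then
$$
H_\alpha(\mu^n;\Q_n)=h_\alpha(\rho_n)+o(1).
$$
\end{prop}

\begin{proof}
The code in which every $\pi_s$ is uniform has density $\rho_n$. Let $\pi$ be any Poisson code, and let $S\subset(0,\infty)$ have Lebesgue measure $s$. Since $\Lambda_r(x)\geq\int_{S\cap(0,r)}\lambda_u(x)\,du$, we have
$$
\int_S\rho_\pi\leq1-\sum_x\mu^n(x)\exp\Big(-\int_S\lambda_r(x)\,dr\Big).
$$
Apply independent uniform elements of the group to the coordinates of $x$. This preserves $\mu^n$, and the average of $\lambda_r$ at the resulting point is at most $\lambda(x)$. By Jensen's inequality $\int_S\rho_\pi\leq\int_0^s\rho_n$.

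The Hardy--Littlewood--P\'olya Theorem, with $\rho=\rho_n$ and with $w$ the nonincreasing rearrangement of $\rho_\pi$, now gives $h_\alpha(\rho_n)\leq h_\alpha(\rho_\pi)$. The last claim follows from Theorem \ref{main}.
\end{proof}

This applies, for instance, to the marked bits of Observation \ref{obs} when the bits are fair. It also applies to the \emph{binary erasure source} (Martinian and Yedidia 2003), given by the cover $\{\{0,*\},\{1,*\}\}$ with $\mu(*)=p$ and $\mu(0)=\mu(1)=(1-p)/2$. In the rest of this section $p\in(0,1)$ is fixed, $K$ is binomial with parameters $n$ and $1-p$, and $W$ is an independent exponential variable of mean $1$.

\begin{theo}\label{erasure}
For the binary erasure source and every $\alpha\in(0,\infty)$,
$$
H_\alpha(\mu^n;\Q_n)=h_\alpha(2^KW)+o(1).
$$
In particular,
$$
H_1(\mu^n;\Q_n)=n(1-p)\ln2+\tfrac12\ln\big(2\pi e\,np(1-p)\big)+c_*+o(1),
$$
where, with $\gamma$ denoting Euler's constant,
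$$
c_*=\ln\ln2-\gamma-\int_0^1\varphi\ln\varphi,\qquad \varphi(u)=\ln2\sum_{k\in\mathbb Z}2^{u+k}\exp(-2^{u+k}).
$$
\end{theo}

\begin{proof}
The letter $*$ is split, and $\lambda(x)=2^{-k}$ if $x$ has $k$ letters other than $*$. So $\rho_n$ is the density of $2^KW$, and Proposition \ref{symmetric} gives the first claim.

Put $G=\log_2W$. Its fractional part $\{G\}$ has density $\varphi$, and $\E\ln W=-\gamma$. A change of variables and the chain rule give
\begin{align*}
h_1(2^KW)&=n(1-p)\ln2-\gamma+\ln\ln2+h_1(K+G),\\
h_1(K+G)&=h_1(\varphi)+H\big(K+\lfloor G\rfloor\,\big|\,\{G\}\big).
\end{align*}
The last term lies between $H(K)$ and $H(K+\lfloor G\rfloor)$. The entropy of the binomial law is $H(K)=\frac12\ln(2\pi e\,np(1-p))+o(1)$. An integer variable of variance $\sigma^2$ has entropy at most $\frac12\ln(2\pi e(\sigma^2+\frac1{12}))$, and here $\sigma^2=np(1-p)+O(1)$. So the two bounds agree up to $o(1)$.
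\end{proof}

The integral in $c_*$ lies between $0$ and
$$
\int_0^1(\varphi-1)^2=2\sum_{k\geq1}|\Gamma(1+2\pi ik/\ln2)|^2<10^{-10},
$$
so $c_*=-0.9437\ldots$

The same inequality for subcubes decides the corresponding question in channel coding. The binary erasure channel erases each bit independently with probability $p$. Let $e^*(n,M)$ be the least average error probability of a code with $M$ equally likely messages and length $n$. We put
$$
\psi(t):=1-\frac{1-e^{-t}}{t},\qquad \bar e(n,M):=\E\psi(M2^{-K}).
$$
The function $\psi$ increases strictly from $0$ to $1$, and $\psi(t)\leq t/2$.

\begin{theo}\label{bec}
On the binary erasure channel, codes with independent uniform words have mean error probability at most $\bar e(n,M)$. Moreover:
\begin{enumerate}
\item Fix $\e\in(0,1)$. Let $M^*_n$ be the largest $M$ with $e^*(n,M)\leq\e$, and let the real number $\bar M_n$ solve $\bar e(n,\bar M_n)=\e$. Then $M^*_n/\bar M_n\to1$.
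\item If $\frac1n\log_2M_n\to R$ and $\frac{1-p}{1+p}<R<1-p$, then $e^*(n,M_n)/\bar e(n,M_n)\to1$.
\end{enumerate}
\end{theo}

\begin{proof}
Put $t_k=M2^{-k}$, and let $f_k$ be the fraction of the subcubes with $k$ fixed coordinates which meet a given code. For a fixed set of unerased positions, an optimal decoder recovers one message for each distinct restriction of the words. Its error probability is therefore $\E(1-f_K/t_K)$. For independent uniform words the mean of $f_k$ is at least $1-e^{-t_k}$, which gives the first assertion.

For an optimal code we obtain
$$
0\leq\bar e(n,M)-e^*(n,M)=\E\Delta_K,\qquad \Delta_k:=\frac{f_k-1+e^{-t_k}}{t_k}.
$$
Since $f_k\leq t_k$, we have $\Delta_k\leq\min(1,t_k/2)$. Corollary \ref{uniform} provides $\e_n\to0$ such that $\Delta_k\leq\e_n/t_k$ for $\sqrt n\leq k\leq n-\sqrt n$.

Summing two geometric series gives $\sum_k\min(t_k,\e_n/t_k)\leq4\sqrt{\e_n}$. Also $\max_k\Prob(K=k)=O(n^{-1/2})$, and $K$ leaves the above range with exponentially small probability. Hence
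\begin{equation}\label{close}
\bar e(n,M)-e^*(n,M)=o(n^{-1/2})\quad\text{uniformly in }M.
\end{equation}

By Chebyshev's inequality $\log_2\bar M_n=n(1-p)+O(\sqrt n)$. So the event $\bar M_n2^{-K}\in[1,2)$ has probability of order $n^{-1/2}$. It follows that for every fixed $\theta>1$ there is $c>0$ with $\bar e(n,\theta\bar M_n)\geq\e+cn^{-1/2}$ for large $n$. By (\ref{close}), $\lfloor\bar M_n\rfloor\leq M^*_n\leq\theta\bar M_n$ for large $n$. This proves item 1.

For item 2, let $k=\lfloor\log_2M_n\rfloor$. Then
$$
r_n:=\frac{\Prob(K=k+1)}{\Prob(K=k)}\to\frac{(1-R)(1-p)}{Rp}\in(1,2).
$$
The binomial law is log-concave, so $\Prob(K=k+j)\leq r_n^j\Prob(K=k)$ for every integer $j$. We have $(\Delta_{k+j})_+\leq\min(1,2^{-j})$, and $(\Delta_{k+j})_+\to0$ for each fixed $j$. Dominated convergence gives $\E\Delta_K=o(\Prob(K=k))$. Since $\bar e(n,M_n)\geq\psi(1)\Prob(K=k)$, the proof is complete.
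\end{proof}

Finally, we show that the split letter cannot be dropped from Theorem \ref{main}, even for erasure sources.

\begin{example}\label{linear}
Let $q$ be prime, and cover $X=\mathbb F_q\cup\{*\}$ by the sets $\{y,*\}$, $y\in\mathbb F_q$. Let $\mu(*)=p$, with the other letters equally likely. This source is symmetric, and for $q>2$ it has no split letter. Below, $o_q(1)$ tends to zero as $q\to\infty$, uniformly in $n$. We use twice the fact that the entropy of an integer variable tends to zero with its mean absolute value.

Let $G$ be the integer nearest to $\log_qW$. Together with $q^KW$ it determines $K$. By Proposition \ref{symmetric},
\begin{align*}
\Hp_1(\mu^n;\Q_n)&=h_1(q^KW\mid K)+H(K)-H(K\mid q^KW)\\
&\geq(\E K)\ln q+1+H(K)-H(G),
\end{align*}
and $H(G)=o_q(1)$.

Now take independent uniform vectors $w_1,w_2,\ldots\in\mathbb F_q^n$. For a source word with $K$ unerased letters, let $K+J$ be the least number of these vectors, taken in order, whose restrictions to the unerased positions span $\mathbb F_q^K$. A union bound over hyperplanes gives $\Prob(J>j)\leq q^{-j}/(q-1)$. We can therefore fix the vectors so that $\E J\leq q/(q-1)^2$. Encoding each source word by a matching element of the span of $w_1,\ldots,w_{K+J}$, we get
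\begin{align*}
H_1(\mu^n;\Q_n)&\leq H(K)+H(J)+\E(K+J)\ln q\\
&=(\E K)\ln q+H(K)+o_q(1).
\end{align*}
Thus $\Hp_1(\mu^n;\Q_n)-H_1(\mu^n;\Q_n)\geq1-o_q(1)$ for all $n$.
\end{example}

\section{Conclusion}

The weighted approach shows that a random encoder gains nothing. For finite memoryless sources with a split letter, we showed that a random codebook loses nothing, up to $o(1)$ in the Shannon and R\'enyi entropies of the whole block. For symmetric sources of this kind the result is an explicit formula. The underlying inequality also determines the optimal code size of the binary erasure channel, and its optimal error probability between the critical rate and capacity, up to a factor $1+o(1)$.

Example \ref{linear} shows that optimality of random coding at this precision depends on the combinatorics of the cover. We do not know a necessary and sufficient condition. In particular, our method does not decide the case of plain Hamming distortion.

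\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\small
\item Arikan, E. and Merhav, N. (1998), Guessing subject to distortion, \emph{IEEE Trans. Inform. Theory} \textbf{44}, 1041--1056.
\item Csisz\'ar, I. and K\"orner, J. (2011), \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd edn, Cambridge University Press.
\item Elias, P. (1955), Coding for two noisy channels, in \emph{Information Theory, Third London Symposium}, Butterworths.
\item Fan, Y. (2026), Exact redundancy under average and almost-sure distortion constraints, arXiv:2611.19729.
\item Harris, T. E. (1960), A lower bound for the critical probability in a certain percolation process, \emph{Proc. Cambridge Philos. Soc.} \textbf{56}, 13--20.
\item Kostina, V. and Verd\'u, S. (2012), Fixed-length lossy compression in the finite blocklength regime, \emph{IEEE Trans. Inform. Theory} \textbf{58}, 3309--3338.
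\item Last, G. and Penrose, M. (2017), \emph{Lectures on the Poisson Process}, Cambridge University Press.
\item Li, C. T. and El Gamal, A. (2018), Strong functional representation lemma and applications to coding theorems, \emph{IEEE Trans. Inform. Theory} \textbf{64}, 6967--6978.
\item Martinian, E. and Yedidia, J. S. (2003), Iterative quantization using codes on graphs, in \emph{Proc. 41st Allerton Conference on Communication, Control, and Computing}.
\item McEliece, R. J. and Posner, E. C. (1971), Hide and seek, data storage, and entropy, \emph{Ann. Math. Statist.} \textbf{42}, 1706--1716.
\item Moulin, P. (2017), The log-volume of optimal codes for memoryless channels, asymptotically within a few nats, \emph{IEEE Trans. Inform. Theory} \textbf{63}, 2278--2313.
\item Mulgund, A. (2026), Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture, arXiv:2607.14087.
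\item Polyanskiy, Y., Poor, H. V. and Verd\'u, S. (2010), Channel coding rate in the finite blocklength regime, \emph{IEEE Trans. Inform. Theory} \textbf{56}, 2307--2359.
\item Posner, E. C. and Rodemich, E. R. (1971), Epsilon entropy and data compression, \emph{Ann. Math. Statist.} \textbf{42}, 2079--2125.
\item \v{S}id\'ak, Z. (1967), Rectangular confidence regions for the means of multivariate normal distributions, \emph{J. Amer. Statist. Assoc.} \textbf{62}, 626--633.
\item \'Smieja, M. (2013), Weighted approach to general entropy function, arXiv preprint.
\item \'Smieja, M. and Tabor, J. (2012), Entropy of the mixture of sources and entropy dimension, \emph{IEEE Trans. Inform. Theory} \textbf{58}, 2719--2728.
\item Talagrand, M. (2003), \emph{Spin Glasses: A Challenge for Mathematicians}, Springer.
\item Tan, V. Y. F. (2026), Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources, arXiv:2611.13573.
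\item Zhang, Z., Yang, E.-H. and Wei, V. K. (1997), The redundancy of source coding with a fidelity criterion, Part I: Known statistics, \emph{IEEE Trans. Inform. Theory} \textbf{43}, 71--91.
\end{list}

\end{document}
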